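# Trading monotonicity for Hölder continuity in variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities $0\in Ax+\partial f(x)$ in Hilbert space, with neither monotonicity nor compactness. We assume that $A$ is Hölder continuous with exponent $\nu$, and that increments of $A+\partial f$ make an angle of at most $\varphi<\pi$ with the increments of the argument. Monotonicity is the case $\varphi=\pi/2$. If $\varphi<\pi/2+2\arctan\sqrt\nu$, we prove that Minty's surjectivity theorem remains true. We also give an explicit method that solves every solvable problem of this kind to accuracy $\varepsilon$ in a number of forward–backward steps that is polynomial in $1/\varepsilon$ and independent of the dimension. For every $\nu<1$, both conclusions fail in $\ell_2$ at some angle below $\pi$, the second for all deterministic methods. The critical angle $\varphi^*(\nu)$ satisfies $\varphi^*(\nu)-\pi/2\asymp\sqrt\nu$ and $\pi-\varphi^*(\nu)\asymp1-\nu$, with absolute constants. Its exact value is not determined.

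**MSC:** 47J20; 47H05; 47J25; 49J40; 90C33

**Keywords:** variational inequality; proximity operator; nonmonotone operator; Minty's theorem; Hölder continuity; iterative method

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $f:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $C$ is the closure of $\operatorname{dom}f$. Moreau's proximity operator [1] is

$$\operatorname{prox}_{f}(w)=\arg\min_{y\in H}\Big\{f(y)+\tfrac12\|y-w\|^2\Big\}.$$

Given $A:C\to H$, we look for $\bar x\in\operatorname{dom}f$ such that

$$\langle A\bar x,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in\operatorname{dom}f. \tag{1.1}$$

With $B=A+\partial f$, which we identify with its graph, this reads $0\in B\bar x$.

The theory of (1.1) without compactness goes back to Minty [2] and Browder [3]. Its basic fact is that $I+tB$ is onto for every $t>0$ when $A$ is monotone and continuous. Alber [4] brought projection methods for such problems to Banach spaces, and Wu and Huang [5] incorporated the function $f$ into his projection. Guan [6] then considered the iteration

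$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-Ax_n),$$

where $J$ is the duality mapping and $\pi_f=(J+\partial f)^{-1}$. He obtained a subsequence converging to a solution for operators that are only norm-to-weak continuous and need not be monotone. In exchange, $\operatorname{dom}f$ has to be boundedly compact, $f\ge f(0)=0$, and $\|Jx-Ax\|\le\|x\|$. The last two conditions already make the origin a solution. This leaves a basic question. Without compactness, how far from monotone may the operator be, and does the answer depend on how continuous it is?

Later work relaxed monotonicity to the inequality $\langle u-v,x-y\rangle\ge-c\|u-v\|^2$ on $B$, or to its one-point version; see [7, 8]. Alacaoglu, Kim and Wright [9] obtained polynomial complexity for $L$-Lipschitz $A$ in the range $cL<1$. We use a scale-invariant condition instead. For $\pi/2\le\varphi<\pi$, we say that $B$ *has angle at most* $\varphi$ if

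$$\langle u-v,x-y\rangle\ge\cos\varphi\,\|u-v\|\,\|x-y\|,\quad\forall(x,u),(y,v)\in B. \tag{1.2}$$

When $f=0$, this covers the pairwise condition of [9], with $\cos\varphi=-cL$. Inequalities of the form (1.2) appear for acute angles in Kovalev's work [10], for Jacobians in finite dimensions in [11], and as the singular angle in control theory [12].

For Lipschitz $A$, surjectivity of $I+tB$ under (1.2) follows by the classical continuation argument, which starts from the contraction principle at small $t$. For a Hölder operator there is no such starting point. We show that this difficulty is real, and that it produces a threshold.

- If $A$ is locally $\nu$-Hölder and
$$\varphi<\frac\pi2+2\arctan\sqrt\nu, \tag{1.3}$$
then $I+tB$ is onto for all $t>0$ (Theorem 3.1).
- If, moreover, $A$ is globally $\nu$-Hölder and (1.1) is solvable, an explicit method solves it with polynomial, dimension-free complexity (Theorem 3.2).
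- Let $\nu<1$, and suppose that $\sin\varphi\le(1-\nu)/26$ or $-\cos\varphi\ge20\sqrt\nu$. Then there are problems in $\ell_2$ for which the range of $I+tB$ contains no segment (Theorem 3.3). For solvable problems in this class, no deterministic method has any finite worst-case complexity bound (Theorem 3.4).

In particular, $\pi/2$ is the only angle that suffices for all Hölder exponents, and $1$ is the only exponent that suffices for all angles.

Several ingredients are borrowed. Nested continuation in a parameter was used for Lipschitz monotone equations by Gaponenko [13]. Our inner loop is a fixed-step form of the hyperplane projection method of Solodov and Svaiter [14], and its analysis uses the lemma of Debrunner and Flor [15]. The counterexample combines Schoenberg's embeddings [16] with a shift in the spirit of Kakutani [17]. The passage to arbitrary methods is the resisting oracle of Nemirovsky and Yudin [18].

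## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed ball. For $0<\nu\le1$, the operator $A$ is *$(L,\nu)$-Hölder* on a set if $\|Ax-Ay\|\le L\|x-y\|^\nu$ there. It is *locally $\nu$-Hölder* if this holds, for some $L$, near each point of $C$.

A pair $(x,u)\in B$ with $\|u\|\le\varepsilon$ is called an *$\varepsilon$-solution*. Such an $x$ satisfies (1.1) with right-hand side $-\varepsilon\|y-x\|$.

We need the following standard facts [16, 19].

1. The map $\operatorname{prox}_{tf}$ is nonexpansive on $H$, and $x=\operatorname{prox}_{tf}(w)$ if and only if $(w-x)/t\in\partial f(x)$.
2. The graph of $\partial f$ is nonempty and closed. Hence so is $B$ when $A$ is continuous.
3. If $H$ is separable, there are a separable Hilbert space $\mathcal F$ and a continuous map $\Phi:H\to\mathcal F$ with $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2}$, whose values span a dense subspace.
4. For $0<a<1$ and $c\ge0$,
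$$\int_0^\infty(1-e^{-cs})s^{-1-a}\,ds=\frac{\Gamma(1-a)}{a}\,c^a. \tag{2.1}$$

Given $\varphi\in[\pi/2,\pi)$, put

$$M=\frac1{\sin\varphi},\qquad\rho=\tan^2\Big(\frac\varphi2-\frac\pi4\Big)\in[0,1).$$

Then

$$\sin\varphi=\frac{1-\rho}{1+\rho},\qquad-\cos\varphi=\frac{2\sqrt\rho}{1+\rho},$$

and (1.3) says exactly that $\rho<\nu$. For $p=(x,u)\in B$ and $t\ge0$, we write $z_t(p)=x+tu$.

**Lemma 2.1** *Let $B$ have angle at most $\varphi$. Let $p=(x,u)$ and $p'=(x',u')$ belong to $B$, and put $\Delta_t=z_t(p)-z_t(p')$. Then, for $t>0$:*

(i) *$t\|u-u'\|\le M\|\Delta_t\|$, and $\|\Delta_s\|\le M\|\Delta_t\|$ for $0\le s\le t$;*

(ii) *$\langle\Delta_t,\Delta_{\rho t}\rangle\ge0$.*

*Proof* Put $a=\|x-x'\|$ and $b=t\|u-u'\|$. By (1.2),

$$\|\Delta_t\|^2\ge a^2+2ab\cos\varphi+b^2\ge\sin^2\varphi\,\max\{a,b\}^2.$$

This gives (i), because $\Delta_s$ is a convex combination of $\Delta_0$ and $\Delta_t$. Similarly,

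$$\langle\Delta_t,\Delta_{\rho t}\rangle\ge a^2+(1+\rho)ab\cos\varphi+\rho b^2=(a-\sqrt\rho\,b)^2. \qquad\square$$

**Lemma 2.2** ([15]) *If $\langle g_i-g_j,y_i-y_j\rangle\ge0$ for $1\le i,j\le n$, then some $y^*\in\operatorname{conv}\{y_1,\dots,y_n\}$ satisfies $\langle g_i,y_i-y^*\rangle\ge0$ for all $i$.*

*Proof* For a probability vector $\lambda$ and $\bar y=\sum_i\lambda_iy_i$, we have

$$\sum_i\lambda_i\langle g_i,y_i-\bar y\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle g_i-g_j,y_i-y_j\rangle\ge0.$$

Now apply the minimax theorem. □

## 3 Main results

We begin with the method, which also yields the existence theorem. The idea is to compare two rates. For small $t$, forward–backward steps solve $z_t(p)=b$ up to an error of order $t^{1/(1-\nu)}$. Lemma 2.1(ii) lets us increase $t$ while the error grows only slightly faster than $t^{1/(1-\rho)}$. If $\rho<\nu$, the final error can therefore be made as small as we wish.

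Assume that $B$ has angle at most $\varphi$ and that $\rho<\nu\le1$. For small $\gamma>0$ we have $(1-\gamma)^{1-\nu}>1-(1-\rho)\gamma$. Hence we can fix $0<\gamma\le1/(4M)$ and $0<\sigma<1-\gamma$ such that

$$q:=1-(1-\rho)\gamma<\sigma^{1-\nu}.$$

Put

$$\beta=\frac{\sigma^{1-\nu}}q>1,\qquad\tau=\frac{1-\gamma-\sigma}\gamma,\qquad D=\frac{6M}{1-\sigma},\qquad\Lambda=\Big(1+\frac{36M^2}{\tau^2}\Big)\Big\lceil\frac5\sigma\Big\rceil.$$

These constants depend only on $\nu$ and $\varphi$. Note that $\rho\le q$ and

$$z_{qt}=(1-\gamma)z_t+\gamma z_{\rho t}. \tag{3.1}$$

We define two procedures by recursion on $k$. Each takes numbers $t,r>0$, a pair $p=(x,u)\in B$ and a target $b\in H$, and returns a pair in $B$.

**$\mathsf{Step}_0(t,r;p,b)$.** Return $(x',u')$, where

$$x'=\operatorname{prox}_{tf}(b-tAx),\qquad u'=Ax'-Ax+\frac{b-x'}t.$$

We call this a *forward–backward step*. It costs one proximal evaluation and one new evaluation of $A$.

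**$\mathsf{Move}_k(t,r;p,b)$.** Divide the segment from $z_t(p)$ to $b$ into $N=\lceil\|z_t(p)-b\|/r\rceil$ equal parts, with successive endpoints $b_1,\dots,b_N=b$. Put $p^{0}=p$ and $p^{i}=\mathsf{Step}_k(t,r;p^{i-1},b_i)$. Return $p^{N}$.

**$\mathsf{Step}_k(t,r;p,b)$ for $k\ge1$.** Put $w_1=z_{\rho t}(p)$. For $n=1,2,\dots$, compute

$$c_n=(1-\gamma)b+\gamma w_n,\qquad p_n=\mathsf{Move}_{k-1}(qt,\sigma r;p,c_n),\qquad g_n=z_t(p_n)-b.$$

If $\|g_n\|\le r$, return $p_n$. Otherwise put $w_{n+1}=w_n-\tau r\,g_n/\|g_n\|$ and continue.

**Lemma 3.1** *Let $p=(x,u)\in B$ satisfy $\|z_t(p)-b\|\le2r$, and let $A$ be $(L,\nu)$-Hölder on $C\cap\mathbb B(x,Dr)$. If*

$$2tLr^{\nu-1}\le\beta^k, \tag{3.2}$$

*then $\mathsf{Step}_k(t,r;p,b)$ returns $p'\in B$ with $\|z_t(p')-b\|\le r$, after at most $\Lambda^k$ forward–backward steps.*

*Proof* Let $k=0$. By fact 1, $(x',u')\in B$ and $x=\operatorname{prox}_{tf}(z_t(p)-tAx)$. So $\|x'-x\|\le2r\le Dr$, and

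$$\|z_t(p')-b\|=t\|Ax'-Ax\|\le tL(2r)^\nu\le r.$$

Now let $k\ge1$, and assume the lemma for $k-1$. Condition (3.2) holds with $(qt,\sigma r,k-1)$ in place of $(t,r,k)$. Put $y_0=z_{\rho t}(p)=w_1$ and $y_n=z_{\rho t}(p_n)$.

First consider a pass $n$ of the loop for which

$$\|w_n-y_0\|\le12Mr. \tag{3.3}$$

By (3.1),

$$\|z_{qt}(p)-c_n\|\le2r+12\gamma Mr\le5r.$$

Thus the move that produces $p_n$ makes at most $\lceil5/\sigma\rceil$ calls to $\mathsf{Step}_{k-1}$.

We check successively that the induction hypothesis applies to each of these calls. If the preceding calls succeeded, the next one starts from a pair $\tilde p=(\tilde x,\tilde u)$ for which $z_{qt}(\tilde p)$ is within $2\sigma r$ of the current target and within $6r$ of $z_{qt}(p)$. Lemma 2.1(i) gives $\|\tilde x-x\|\le6Mr$. Hence $\mathbb B(\tilde x,D\sigma r)\subset\mathbb B(x,Dr)$, as required.

We conclude that $\|z_{qt}(p_n)-c_n\|\le\sigma r$ and $\|z_{qt}(p_n)-z_{qt}(p)\|\le6r$. By (3.1) and Lemma 2.1(i), it follows that

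$$\|(1-\gamma)g_n+\gamma(y_n-w_n)\|\le\sigma r,\qquad\|y_n-y_0\|\le6Mr. \tag{3.4}$$

If the procedure does not stop at this pass, then $\|g_n\|>r$, and (3.4) yields

$$\Big\langle\frac{g_n}{\|g_n\|},w_n-y_n\Big\rangle\ge\frac{(1-\gamma)\|g_n\|-\sigma r}\gamma\ge\tau r. \tag{3.5}$$

Next, suppose that passes $1,\dots,n$ all satisfy (3.3) and that none of them stops. By Lemma 2.1(ii), the pairs $(y_i,g_i)$, $1\le i\le n$, satisfy the hypothesis of Lemma 2.2. Let $y^*$ be the point that it provides. By (3.4), $\|y^*-y_0\|\le6Mr$. By (3.5),

$$\Big\langle\frac{g_i}{\|g_i\|},w_i-y^*\Big\rangle\ge\tau r,\qquad\text{so}\qquad\|w_{i+1}-y^*\|^2\le\|w_i-y^*\|^2-\tau^2r^2.$$

Summing over $i$, we obtain

$$\|w_{n+1}-y^*\|^2\le36M^2r^2-n\tau^2r^2.$$

This shows both that (3.3) holds for pass $n+1$ and that $n\le36M^2/\tau^2$.

Since (3.3) is trivial for the first pass, the loop stops after at most $1+36M^2/\tau^2$ passes. It therefore calls $\mathsf{Step}_{k-1}$ at most $\Lambda$ times. □

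We can now extend Minty's theorem.

**Theorem 3.1** *Let $A:C\to H$ be locally $\nu$-Hölder, and let $B=A+\partial f$ have angle at most $\varphi<\pi/2+2\arctan\sqrt\nu$.*

(i) *For every $t>0$ and $b\in H$, there is exactly one $(x,u)\in B$ with $x+tu=b$. The map $b\mapsto x$ is $M$-Lipschitz.*

(ii) *If also $\|u-v\|\ge\alpha\|x-y\|$ on $B$ for some $\alpha>0$, then (1.1) has exactly one solution.*

*Proof* (i) Uniqueness and the Lipschitz bound follow from Lemma 2.1(i). That lemma and fact 2 also show that $z_t(B)$ is nonempty and closed. It remains to prove that $z_t(B)$ is open.

Take $p_0=(x_0,u_0)\in B$. Choose $r>0$ and $L$ so that $A$ is $(L,\nu)$-Hölder on $C\cap\mathbb B(x_0,(6M+D)r)$. Let $\|b-z_t(p_0)\|\le2r$, and put $r_j=2^{-j}r$. Define

$$p_{j+1}=(x_{j+1},u_{j+1})=\mathsf{Step}_{k_j}(t,r_j;p_j,b),$$

where $k_j$ is large enough for (3.2) to hold with $r_j$.

Inductively, Lemma 3.1 gives $\|z_t(p_{j+1})-b\|\le r_j$, and Lemma 2.1(i) gives $\|x_{j+1}-x_j\|\le3Mr_j$. So all $x_j$ remain in $\mathbb B(x_0,6Mr)$, and Lemma 3.1 continues to apply. Hence $b$ lies in the closure of $z_t(B)$, and so in $z_t(B)$.

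(ii) Take $t=2M/\alpha$. By Lemma 2.1(i), the map $b\mapsto x$ is then a contraction of $H$ with constant $1/2$. At its fixed point we have $u=0$. Uniqueness is immediate from the hypothesis. □

The same procedure gives a complexity bound.

**Theorem 3.2** *Let $A$ be $(L,\nu)$-Hölder on $C$, and let $B$ have angle at most $\varphi<\pi/2+2\arctan\sqrt\nu$. Let $p_0=(x_0,u_0)\in B$ and $R>0$. Suppose that $\mathbb B(x_0,R)$ contains either a solution of (1.1) or all of $C$.*

*Given $\varepsilon>0$, put $t=2MR/\varepsilon$, and let $k\ge0$ be the least integer with $\beta^k\ge4MLR^\nu/\varepsilon$. Then $\mathsf{Move}_k(t,R;p_0,x_0)$ returns an $\varepsilon$-solution after at most*

$$\Lambda\,\Big\lceil\frac{2M\|u_0\|}\varepsilon\Big\rceil\,\max\Big\{1,\frac{4MLR^\nu}\varepsilon\Big\}^{\ln\Lambda/\ln\beta}$$

*forward–backward steps.*

*Proof* Condition (3.2) holds with $r=R$. The move makes $\lceil t\|u_0\|/R\rceil$ calls to $\mathsf{Step}_k$, so Lemma 3.1 gives the stated count. Its output $(x,u)$ satisfies $\|x+tu-x_0\|\le R$.

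If $\bar x\in\mathbb B(x_0,R)$ is a solution, apply Lemma 2.1(i) to $(x,u)$ and $(\bar x,0)$. This gives $t\|u\|\le2MR$. If $C\subset\mathbb B(x_0,R)$, then $t\|u\|\le2R$ directly. In both cases $\|u\|\le\varepsilon$. □

Under the additional hypothesis of Theorem 3.1(ii), the output is within $\varepsilon/\alpha$ of the solution. The outputs then converge in norm as $\varepsilon\to0$.

We now show that a restriction like (1.3) is necessary. The example is an isometric embedding of $(H,\|x-y\|^\nu)$ into $H$. It is arranged to shift an increasing chain of subspaces by one step and to amplify small tails.

Fix $0<\nu<1$. On $(0,\infty)$, define the measure

$$d\mu(s)=m\,s^{-1-\nu}\,ds,\qquad m=\frac\nu{2\Gamma(1-\nu)}.$$

By (2.1),

$$\int2(1-e^{-cs})\,d\mu(s)=c^\nu. \tag{3.6}$$

Let $G=\bigoplus_{i\ge1}G_i$ be a Hilbert sum of copies of $\ell_2$. Put

$$E=L^2(\mu;G),\qquad H=\mathbb R\xi\oplus E,$$

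where $\xi$ is a unit vector orthogonal to $E$. We write $x(\cdot)$ for the component of $x$ in $E$. Let

$$H_0=\{0\},\qquad H_n=\mathbb R\xi\oplus L^2(\mu;G_1\oplus\dots\oplus G_n)\quad(n\ge1),$$

and let $Q_n$ be the orthogonal projection onto $H_n^\perp$. Then $Q_0=I$, and $Q_nx\to0$ for every $x$.

Take $\Phi:H\to\mathcal F$ as in fact 3, and let $\mathcal F_n$ be the closed span of $\Phi(H_n)$. These subspaces increase, and their union is dense in $\mathcal F$. Choose a linear isometry $V:\mathcal F\to G$ such that

$$V\mathcal F_0\subset G_1,\qquad V(\mathcal F_n\ominus\mathcal F_{n-1})\subset G_{n+1}\quad(n\ge1).$$

Define $A:H\to E$ by

$$(Ax)(s)=V\big(\Phi(\sqrt s\,x)-\Phi(0)\big). \tag{3.7}$$

We have $\|(Ax-Ay)(s)\|^2=2(1-e^{-s\|x-y\|^2})$. So (3.6) gives

$$\|Ax-Ay\|=\|x-y\|^\nu,\quad\forall x,y\in H. \tag{3.8}$$

The next lemma describes how $A$ acts on tails.

**Lemma 3.2** *Let $x\ne y$ and $n\ge0$. Put $d=\|x-y\|$ and $U=\|Q_n(x-y)\|^2$. Then:*

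(i) *$\|(Q_{n+1}(Ax-Ay))(s)\|^2\ge1-e^{-sU}$ for $s>0$;*

(ii) *$d^{-2\nu}\|Q_{n+1}(Ax-Ay)\|^2\ge\frac12\,8^{\nu-1}(U/d^2)^\nu+\frac\nu2\,U/d^2$.*

*Proof* For $w\in H$ and $w'\in H_n$, we have

$$\langle\Phi(w),\Phi(w')\rangle=e^{-\|Q_nw\|^2}\langle\Phi(w-Q_nw),\Phi(w')\rangle.$$

Thus the projection of $\Phi(w)$ onto $\mathcal F_n$ is $e^{-\|Q_nw\|^2}\Phi(w-Q_nw)$. Put

$$X=\|Q_nx\|^2,\qquad Y=\|Q_ny\|^2,\qquad S=X+Y,\qquad Z=d^2-U.$$

By the choice of $V$, the left-hand side of (i) is the squared distance from $\Phi(\sqrt s\,x)-\Phi(\sqrt s\,y)$ to $\mathcal F_n$. It therefore equals

$$g(s)=2-2e^{-s(U+Z)}-e^{-2sX}-e^{-2sY}+2e^{-s(S+Z)}. \tag{3.9}$$

The triangle inequality gives

$$S\ge U/2,\qquad(X-Y)^2\le2SU. \tag{3.10}$$

(i) Expression (3.9) is affine in $e^{-sZ}\in[0,1]$, so it suffices to check the two endpoints. At $0$, its value is

$$2-e^{-2sX}-e^{-2sY}\ge1-e^{-2sS}\ge1-e^{-sU}.$$

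At $1$, its value is $2(1-e^{-sU})-(e^{-sX}-e^{-sY})^2$. Consider the unit vectors $\Phi(0)$, $\Phi(\sqrt{s/2}\,Q_nx)$ and $\Phi(\sqrt{s/2}\,Q_ny)$. Their pairwise angles $\theta_1,\theta_2,\theta_3\in[0,\pi/2]$ satisfy

$$\cos^2\theta_1=e^{-sX},\qquad\cos^2\theta_2=e^{-sY},\qquad\cos^2\theta_3=e^{-sU},\qquad|\theta_1-\theta_2|\le\theta_3.$$

Hence

$$(e^{-sX}-e^{-sY})^2=\sin^2(\theta_1+\theta_2)\sin^2(\theta_1-\theta_2)\le\sin^2\theta_3=1-e^{-sU}.$$

This proves (i).

(ii) We may assume $U>0$. Integrating (3.9) with the help of (3.6), we get

$$\|Q_{n+1}(Ax-Ay)\|^2=d^{2\nu}+\big[S^\nu-(S+Z)^\nu\big]-S^\nu h(\theta),$$

where

$$\theta=\frac{|X-Y|}S\in[0,1],\qquad h(\theta)=1-\frac{(1+\theta)^\nu+(1-\theta)^\nu}2.$$

The bracket is nondecreasing in $S$. By (3.10) and concavity,

$$d^{2\nu}+S^\nu-(S+Z)^\nu\ge(U/2)^\nu+d^{2\nu}-(d^2-U/2)^\nu\ge(U/2)^\nu+\frac\nu2\,d^{2\nu-2}U.$$

The function $h$ is a power series in $\theta^2$ with nonnegative coefficients and no constant term. So $h(\theta)\le h(1)\theta^2\le h(1)\theta^{2\nu}$. Write $\lambda=2^{\nu-1}$, so that $h(1)=1-\lambda$. Then (3.10) gives

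$$S^\nu h(\theta)\le(1-\lambda)(2U)^\nu.$$

The resulting coefficient of $U^\nu$ is

$$\frac1{2\lambda}-2\lambda(1-\lambda)=\frac{\lambda^3}2+\frac{(1-\lambda)^2(1+2\lambda-\lambda^2)}{2\lambda}\ge\frac12\,8^{\nu-1}. \qquad\square$$

**Theorem 3.3** *Let $0<\nu<1$ and $\pi/2<\varphi<\pi$. Suppose that*

$$\text{(a)}\quad\sin\varphi\le\frac{1-\nu}{26}\qquad\text{or}\qquad\text{(b)}\quad-\cos\varphi\ge20\sqrt\nu.$$

*Let $A$ be the $(1,\nu)$-Hölder operator (3.7). In case (a), let $f=0$. In case (b), let*

$$f(x)=\frac12\int\ell(s)\|x(s)\|^2\,d\mu(s),\qquad\ell(s)=\frac{\sqrt m}4\,s^{(1-\nu)/2}.$$

*Then $B=A+\partial f$ is single-valued on its domain, has angle at most $\varphi$, and satisfies*

$$\|Bx-By\|\ge\tfrac14\|x-y\|^\nu. \tag{3.11}$$

*For every $t>0$, the range of $I+tB$ contains no nondegenerate segment.*

*Proof* Take $x\ne y$ in the domain of $B$, and put $d=\|x-y\|$.

*Case (a).* Here (3.11) follows from (3.8). Let $\chi$ be the angle between the unit vectors

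$$v=\frac{x-y}d,\qquad a=\frac{Ax-Ay}{d^\nu}.$$

Choose $n\ge0$ with $\|Q_nv\|\ge1/13>\|Q_{n+1}v\|$. Put $\delta=1-\nu$. Since $169/8>e^3$, Lemma 3.2(ii) yields

$$\|Q_{n+1}a\|^2\ge\frac{e^{3\delta}+1-\delta}{2\cdot169}\ge\frac{(1+\delta/2)^2}{169}.$$

Consequently,

$$\sin\chi=\|a-(\cos\chi)v\|\ge\|Q_{n+1}a\|-\|Q_{n+1}v\|\ge\frac\delta{26}\ge\sin\varphi.$$

Hence $\chi\le\varphi$.

*Case (b).* Now $\nu<1/400$. The function $f$ is proper, convex and lower semicontinuous. Its subdifferential at $x$ is $\{\ell(\cdot)x(\cdot)\}$ if this function belongs to $E$, and is empty otherwise. Put $w=Bx-By$, so that

$$w(s)=\ell(s)(x-y)(s)+(Ax-Ay)(s).$$

Completing the square for each $s$ and using (2.1), we obtain

$$\langle w,x-y\rangle\ge-\int\frac{2(1-e^{-sd^2})}{4\ell(s)}\,d\mu(s)=-\frac{4\sqrt m}{1+\nu}\,\Gamma\Big(\frac{1-\nu}2\Big)d^{1+\nu}\ge-7.2\sqrt m\,d^{1+\nu}. \tag{3.12}$$

To bound $\|w\|$ from below, consider an interval $W=[s_0,es_0)$ with $s_0\ge d^{-2}$. Choose $n\ge0$ such that

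$$\|Q_n(x-y)\|^2\ge1/s_0>\|Q_{n+1}(x-y)\|^2.$$

By Lemma 3.2(i),

$$\|1_WQ_{n+1}(Ax-Ay)\|^2\ge(1-e^{-1})\mu(W).$$

On the other hand, $\mu(W)\ge m(es_0)^{-\nu}$, so

$$\|1_W\,\ell\,Q_{n+1}(x-y)\|^2\le\frac{m(es_0)^{1-\nu}}{16s_0}\le\frac e{16}\,\mu(W).$$

The projection $Q_{n+1}$ commutes with multiplication by functions of $s$. Therefore

$$\|1_Ww\|\ge\Big(\sqrt{1-e^{-1}}-\frac{\sqrt e}4\Big)\sqrt{\mu(W)}\ge\frac38\sqrt{\mu(W)}.$$

We square this and sum over $s_0=e^jd^{-2}$, $j\ge0$. Since $\mu([d^{-2},\infty))=md^{2\nu}/\nu$, we get

$$\|w\|\ge\frac38\sqrt{\frac m\nu}\;d^\nu\ge\frac14\,d^\nu. \tag{3.13}$$

This is (3.11). Moreover, (3.12) and the first inequality in (3.13) give

$$\langle w,x-y\rangle\ge-20\sqrt\nu\,\|w\|\,d\ge\cos\varphi\,\|w\|\,d.$$

*The range.* In both cases, (3.11) and Lemma 2.1(i) show that

$$\|x-y\|\le\Big(\frac{4M}t\,\|(I+tB)x-(I+tB)y\|\Big)^{1/\nu}.$$

Suppose that the range contains a segment of length $l>0$, and divide it into $N$ equal parts. The preimages of its two endpoints are then at distance at most $N(4Ml/(tN))^{1/\nu}$. This tends to $0$ as $N\to\infty$, so the preimages coincide. That is impossible, because $B$ is single-valued. □

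Theorem 3.1(ii) fails for these angles too. Choose $b$ outside the range of $I+B$, and replace $A$ by $A-b$ and $f$ by $f+\frac12\|\cdot\|^2$. The new problem has angle at most $\varphi$ and satisfies the hypothesis of Theorem 3.1(ii) with $\alpha=\sin\varphi$. Yet it has no solution.

The obstruction remains when a solution is known to exist. By a *deterministic method* we mean any rule that successively evaluates $A$ or $\operatorname{prox}_{tf}$ and then outputs a point. The points, the parameters $t$ and the output may depend in any way on the earlier answers.

**Theorem 3.4** *Let $\nu$ and $\varphi$ be as in Theorem 3.3. For every $N$ and every deterministic method on $\ell_2$ that makes at most $N$ evaluations, there is a problem (1.1) with the following properties:*

(i) *$A$ is $(1,\nu)$-Hölder on $\ell_2$, $B$ has angle at most $\varphi$, and $B0$ is a single unit vector;*

(ii) *the problem has a unique solution $\bar x$, and $\|\bar x\|=1$;*

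(iii) *the output $x$ satisfies $\|x-\bar x\|\ge1$, and $\|u\|\ge1/4$ for every $u\in Bx$.*

*Proof* Take $A$ and $f$ from Theorem 3.3, and put $\tilde A=A-A\xi$ and $\tilde B=\tilde A+\partial f$. Then $\tilde B\xi=0$ and $\|\tilde B0\|=1$. By (3.11), $\xi$ is the only zero of $\tilde B$.

Every $x\in E$ satisfies $\|x-\xi\|\ge1$. Hence $\|\tilde Bx\|\ge1/4$ whenever $x\in E$ and $\tilde Bx$ is defined. Also, $\tilde A$ and all the maps $\operatorname{prox}_{tf}$ send $E$ into itself.

While the method runs, we build a linear isometry $T$ from a growing finite-dimensional subspace of $\ell_2$ into $E$. When the method asks for an evaluation at $x$, we extend $T$ so that $Tx\in E$ is defined. We compute $v=\tilde A(Tx)$ or $v=\operatorname{prox}_{tf}(Tx)$, as requested. We then extend $T$ again so that $v$ is in its range, and answer $T^{-1}v$. These extensions exist because $\ell_2$ and $E$ are infinite-dimensional. At the end, we extend $T$ to the output point, again with values in $E$.

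Finally, extend $T$ to a linear isometry of $\ell_2$ onto $H$. All answers given are correct for the problem with data $T^{-1}\tilde AT$ and $f\circ T$, and this problem satisfies (i)–(iii). □

Define the *critical angle* $\varphi^*(\nu)$ as the supremum of all $\varphi\in[\pi/2,\pi)$ with the following property: in every Hilbert space, $I+A+\partial f$ is onto whenever $A$ is $\nu$-Hölder and $A+\partial f$ has angle at most $\varphi$. Theorems 3.1 and 3.3 combine as follows.

**Corollary 3.1** *We have $\varphi^*(1)=\pi$, and for $0<\nu<1$,*

$$\frac{2\sqrt\nu}{1+\nu}\le-\cos\varphi^*(\nu)\le20\sqrt\nu,\qquad\frac{1-\nu}{26}\le\sin\varphi^*(\nu)\le\frac{1-\nu}{1+\nu}.$$

By Theorems 3.2 and 3.4, the same bounds hold for the supremum of the angles at which solvable problems admit a finite, dimension-free deterministic complexity bound.

## 4 Application

Let $H=L^2(\Omega)$ for a measure space $\Omega$, and let $K$ be the cone of nonnegative functions. When $f$ is the indicator function of $K$, problem (1.1) is the complementarity problem

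$$x\ge0,\qquad Ax\ge0,\qquad\langle Ax,x\rangle=0. \tag{CP}$$

Following [20, 21], we call $A:K\to H$ a *$P_*(\kappa)$ operator*, where $\kappa\ge0$, if

$$\int\big[(Ax-Ay)(x-y)\big]^-\le(1+4\kappa)\int\big[(Ax-Ay)(x-y)\big]^+,\quad\forall x,y\in K. \tag{4.1}$$

The case $\kappa=0$ is monotonicity. In finite dimensions, existence results for this class come from topological degree. The preceding theorems need no compactness.

**Proposition 4.1** *Let $A:K\to H$ be a locally $\nu$-Hölder $P_*(\kappa)$ operator, and suppose that*

$$\kappa(1-\sqrt\nu)^2<\sqrt\nu.$$

*Then, for every $\eta>0$ and $b\in H$, the complementarity problem for $x\mapsto Ax+\eta x-b$ has a unique solution. This solution depends on $b$ with Lipschitz constant at most*

$$\frac{1+2\kappa}{\eta\sqrt{1+4\kappa}}.$$

*If $A$ is globally $\nu$-Hölder and (CP) is solvable, then Theorem 3.2 applies to (CP).*

*Proof* Let $\zeta\in\partial f(x)$ and $\zeta'\in\partial f(y)$. Then $\zeta,\zeta'\le0$ and $\zeta x=\zeta'y=0$ almost everywhere. So $(\zeta-\zeta')(x-y)\ge0$ almost everywhere.

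It follows that (4.1) remains true with $u-v$ in place of $Ax-Ay$, for all $(x,u),(y,v)\in B$. Let $I_+$ and $I_-$ be the integrals of the positive and negative parts of $(u-v)(x-y)$. From $I_-\le(1+4\kappa)I_+$ we get

$$-\langle u-v,x-y\rangle=I_--I_+\le\frac{2\kappa}{1+2\kappa}(I_-+I_+)\le\frac{2\kappa}{1+2\kappa}\|u-v\|\,\|x-y\|.$$

Thus $B$ has angle at most $\varphi$, where

$$-\cos\varphi=\frac{2\kappa}{1+2\kappa},\qquad M=\frac{1+2\kappa}{\sqrt{1+4\kappa}}.$$

The assumption on $\kappa$ is equivalent to $-\cos\varphi<2\sqrt\nu/(1+\nu)$, that is, to (1.3). Apply Theorem 3.1(i) with $t=1/\eta$ and target $b/\eta$, and then Theorem 3.2. □

## 5 Concluding remark

In Hilbert space, Hölder continuity can be exchanged for monotonicity in both the existence theory and the iterative solution of (1.1). We have found the rate of exchange up to absolute constants. We do not know whether $\varphi^*(\nu)$ equals $\pi/2+2\arctan\sqrt\nu$, and we have not optimized the exponent in Theorem 3.2.

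Two restrictions should be kept in mind. First, our counterexamples are infinite-dimensional, and those with angles close to $\pi/2$ use an unbounded quadratic function $f$. Whether $f=0$ is possible at such angles remains open. Second, the positive results use the inner product through Lemma 2.1(ii). They do not cover the generalized proximity operators of [5, 6] in other Banach spaces.
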